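# A subcubic primal-infeasible algorithm for linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized algorithm for minimizing a convex function of $n$ variables with Lipschitz continuous gradient, subject to linear equations and sign constraints. It starts from any positive dual-feasible point and uses only values and gradients of the objective. With high probability it returns an approximate primal-dual optimal point, or correctly reports that a prescribed large region contains no optimal point. It needs $\tilde O(n\,\Xi)$ evaluations and $\tilde O(n^{2.843}\,\Xi)$ further real arithmetic operations, where $\Xi$ is logarithmic in the data and the inverse tolerances. The best previous operation count known to us for this class, with logarithmic dependence on the accuracy, is $O(n^3\,\Xi)$. The new bound relies on fast matrix multiplication.

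**Keywords:** linearly constrained convex programming; infeasible start; cutting planes; arithmetic complexity

## 1. Introduction

We study the problem
$$\min f(x)\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{1}$$
where $A\in R^{m\times n}$, $m\le n$, and $f:R^n\to R$ is convex with an $L$-Lipschitz gradient. A triple $(x,y,s)$ is optimal for (1) and its Wolfe dual exactly when
$$Ax=b,\qquad A^Ty+s=\nabla f(x),\qquad (x,s)\ge0,\qquad x^Ts=0.$$
Given $\varepsilon,\varepsilon_p\in(0,1]$, we look for a triple with
$$\|Ax-b\|\le\varepsilon_p,\qquad A^Ty+s=\nabla f(x),\qquad (x,s)>0,\qquad x^Ts\le\varepsilon.\tag{2}$$
The algorithm may instead report that there is no optimal point in
$$\Phi=\{(x,y,s):(x,s)\ge0,\ \|(x,s)\|_\infty\le\rho\}.$$

This alternative goes back to infeasible interior point methods for linear programming (Kojima, Megiddo and Mizuno, 1993). Wang and Fei (2009) obtained it for (1), starting from a centered dual-feasible point whose smallest $x$- or $s$-component is $\rho_0>0$. For fixed $L>0$ their iteration bound grows like $n^5(\rho/\rho_0)^6$ times a logarithm, and each iteration solves a nonlinear system approximately. Faster interior point methods use more structure, such as a scaled Lipschitz condition (Andersen and Ye, 1999), linearity (Cohen, Lee and Song, 2021), or explicit low-dimensional barriers (Lee, Song and Zhang, 2019).

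For general $f$, the best bounds with logarithmic dependence on the accuracy come from cutting plane methods. They use $O(n)$ oracle calls per digit, which is optimal for general convex minimization (Nemirovski and Yudin, 1983). Vaidya (1996) spent one matrix inversion per call. Lee, Sidford and Wong (2015) reduced this to $n^2$ times logarithms. Jiang, Lee, Song and Wong (2020) reached $O(n^2)$, and gave evidence that this cannot be improved for the feasibility problem. A recent method with optimal oracle complexity in all dimensions also does quadratic work per call (arXiv:2612.37288). Thus the total has remained cubic in $n$.

We obtain a subcubic bound under the assumptions of Wang and Fei, without their centering condition. Put
$$\Xi=\ln\big(2+n+L+\rho+\rho_0^{-1}+\|A\|+\|b\|+\varepsilon^{-1}+\varepsilon_p^{-1}\big).$$
With probability at least $1-\delta$, our algorithm settles the alternative above using
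$$\tilde O(n\,\Xi)\ \text{evaluations of }f,\nabla f\qquad\text{and}\qquad\tilde O(n^{2.843}\,\Xi)\ \text{other operations}.$$
Here $\tilde O$ hides a fixed power of $\ln(nΞ/\delta)$, and $A$ may be dense. An average iteration is therefore asymptotically cheaper than one dense matrix-vector product. We count exact real operations and make no claim about bit complexity or practical speed. The method uses a family of level sets, so it does not address the pure feasibility problem.

The main idea is to avoid computing the center of the current cuts. We show that a nearly central cut can be found from the center plus a large Gaussian perturbation. This perturbed point can be assembled cheaply from Gaussian vectors prepared in advance, because the error of the assembly serves as part of the perturbation.

Several ingredients have precedents:

- Querying a running average of proposed points appears in Nesterov and Shikhman (2015) and Allen-Zhu and Orecchia (2017).
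- Gaussian samples drawn in advance serve nearby queries in Bubeck et al. (2019) and Carmon et al. (2023).
- Randomized steps and delayed updates by fast matrix multiplication are central to Cohen, Lee and Song (2021) and Lee, Song and Zhang (2019).
- Our weight doubling resembles the increasing learning rates of Luo, Wei and Zheng (2018).
- Conditioning a Gaussian matrix on linear observations is used as in Bayati and Montanari (2011).

The notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$ and $\|x\|_H^2=x^THx$. We work on an affine space $\mathcal X\subseteq R^n$ with direction space $E$. If $H$ is positive definite on $E$, then $H^{-1}$ means $Y(Y^THY)^{-1}Y^T$, where the columns of $Y$ form an orthonormal basis of $E$. Inequalities and determinants of such matrices, and equations between gradients, are understood on $E$. Vectors are always stored by their $n$ coordinates.

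Section 2 describes the algorithm. Section 3 proves its correctness and complexity.

## 2. Algorithm

**Assumption 1** *$\operatorname{Rank}(A)=m$.*

**Assumption 2** *$f$ is convex on $R^n$, and $\nabla f$ is Lipschitz continuous with a known constant $L$.*

**Assumption 3** *A point $(x^0,y^0,s^0)\in\Phi$ is given with $s^0=\nabla f(x^0)-A^Ty^0$ and $\rho_0=\min_i\min\{x_i^0,s_i^0\}>0$.*

Problem (1) need not be feasible. An operation is a real arithmetic operation, comparison, square root or logarithm, or the drawing of a standard normal number.

We first reduce (2) to minimizing one convex function. Let $r^0=Ax^0-b$ and $\mu=\varepsilon/(2n)$. If $\|r^0\|\le\varepsilon_p$, put $\mathcal X=\{x:Ax=Ax^0\}$, $\theta\equiv1$ and $P=0$. Otherwise put
$$\mathcal X=\{x:Ax-b\in\operatorname{span}(r^0)\},\quad \theta(x)=\frac{(r^0)^T(Ax-b)}{\|r^0\|^2},\quad P=\frac{4\big((1+L)n\rho^2+\varepsilon\big)\|r^0\|^2}{\varepsilon_p^2}.$$
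In both cases $Ax-b=\theta(x)r^0$ on $\mathcal X$. Define
$$U=\frac{n\rho^2+n\mu+P}{\rho_0},\qquad \zeta=\frac{\mu}{4(L+2)U^2}.$$
Then $U^2\ge4\mu$ and $\zeta<1/2$. Let $\psi(t)=-\ln t$ for $t\ge\mu/(2U)$, continued to the left by its tangent. For $x\in\mathcal X$ with $\|x-x^0\|\le2U$ set
$$F(x)=f(x)-(A^Ty^0)^Tx+\tfrac P2\theta(x)^2+\mu\sum_i\psi(x_i),\tag{3}$$
and let $F=+\infty$ elsewhere. On its domain, $\|\nabla F\|$ is at most
$$\Lambda=\sqrt n\rho+2LU+P\|\nabla\theta\|(1+2U\|\nabla\theta\|)+2\sqrt nU.$$

A *separating vector* at $x$ is a vector $a$ such that $a^Tx'<a^Tx$ whenever $F(x')<F(x)$. We take $\nabla F(x)$ in the domain and $x-x^0$ outside it. After preprocessing, a value or a separating vector costs at most one evaluation of $f$ or $\nabla f$, plus $O(n)$ operations.

Fix $\delta\in(0,1/2]$ and $K=\lceil32\ln(16U\Lambda/(\mu\zeta^2))\rceil=O(\Xi)$. The other parameters are
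$$N=\lceil c_0(nK)^3/\delta\rceil,\qquad \ell=\ln N,\qquad\kappa=8\ell,\qquad\nu=\frac1{100\sqrt\ell},\qquad\bar\tau=\frac1{2\sqrt n},$$
$$\bar M=\lceil c_1n\ell^4\rceil,\qquad Q=\lceil n^{0.1571}\rceil,\qquad k=Q^3\lceil\ell\rceil^6.$$
Here $c_1$, and then $c_0$, are sufficiently large absolute constants. In particular, $\ell$ may be assumed to exceed any absolute constant.

Write $F^*=\min F$ and $C(\lambda)=\{x\in\mathcal X:F(x)\le\lambda\}$. A *rounding* is a triple $(\bar x,\bar G,\bar\lambda)$ such that, within $\mathcal X$,
$$\{\|x-\bar x\|_{\bar G}\le1/N\}\subseteq C(\bar\lambda)\subseteq\{\|x-\bar x\|_{\bar G}\le1\}.\tag{4}$$
The algorithm passes from one rounding to another at a lower level.

**Cuts.** We keep $M$ cuts. Cut $j$ has an affine slack $\sigma_j(x)=\beta_j-a_j^Tx$, a weight $v_j\ge1$, and a quadratic $\varphi_j$ with $\varphi_j''=1/v_j$. It is created with $v_j=1$ and $\varphi_j(\sigma)=\sigma^2/2$. To *relax* it at a number $\hat\sigma$ means to subtract $(\sigma-\hat\sigma)^2/(4v_j)$ from $\varphi_j$ and then double $v_j$. Define
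$$R(x)=\sum_j\big[\varphi_j(\sigma_j(x))-\kappa\sigma_j(x)\big],\qquad H=\sum_j\frac{a_ja_j^T}{v_j},\qquad G=\sum_ja_ja_j^T.$$
The *center* $z$ is the minimizer of $R$ on $\mathcal X$. The multipliers $\pi_j=\kappa-\varphi_j'(\sigma_j(z))$ satisfy
$$\sum_j\pi_ja_j=0.\tag{5}$$
Note that $H\preceq G$, that $G$ never decreases, and that $\|a_j\|_{H^{-1}}^2\le v_j$.

**Probes.** A request for *probes* selects a point $z'$, usually without computing it, and returns points $p$ that are independent given $z'$ and the past. The intended properties are
$$\|z'-z\|_H\le\tfrac18,\qquad \Pr\{p\in\mathcal B\}\le1.1\Pr\{z'+\nu\xi\in\mathcal B\}+N^{-10}\tag{6}$$
for all Borel sets $\mathcal B$, where $\xi\sim\mathcal N(0,G^{-1})$. We also need estimates of $\|a\|_{H^{-1}}$ within a factor 2. Both constructions are given after the algorithms.

**Algorithm 2.1** (a run of depth $t>0$ from a rounding)

*Step 0.* Set $\alpha=\bar\lambda-t$, $u=\bar x$, $\lambda=\bar\lambda$ and $\tau=N^{-2}$. Factor $\bar G=\sum_{i\le\dim E}\bar a_i\bar a_i^T$ on $E$, and create the cuts with slacks $1\pm\bar a_i^T(x-\bar x)$.

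*Step 1.* Set $\tau_+=\min\{\bar\tau,(1+\bar\tau)\tau\}$ and $\lambda_+=(1-\tau_+)\lambda+\tau_+\alpha$. Request $\lceil60\ell\rceil$ probes $p$ and evaluate $F$ at the points $(1-\tau_+)u+\tau_+p$. If some value exceeds $\lambda_+$, go to Step 3.

*Step 2.* Compute $z'$ and replace $(u,\lambda,\tau)$ by $((1-\tau_+)u+\tau_+z',\lambda_+,\tau_+)$. If $\tau=\bar\tau$ and $\lambda\le\alpha+t/2$, return $(u,G/(16M)^2,\lambda)$. Otherwise go to Step 1.

*Step 3.* Take a separating vector $a$ at a point whose value exceeded $\lambda_+$. Scale it so that the estimate of $\|a\|_{H^{-1}}$ equals $1/(8\kappa)$. Request a new probe $p$ and create the cut with slack $\frac12-a^T(x-p)$.

*Step 4.* Request two probes $p',p''$. Relax at $\sigma_j(p'')$ every cut with $|\sigma_j(p')|\ge2v_j$. Go to Step 1.

The run is *abandoned* as soon as $M>\bar M$, or $\sum_jv_j>9\kappa\bar M$, or an operation is undefined.

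**Algorithm 2.2**

*Step 0.* Take the rounding $(x^0,I/(4U^2),F(x^0)+2U\Lambda)$. If $E=\{0\}$, go to Step 4.

*Step 1.* Set $\beta=\bar\lambda-F(\bar x)$. If $\beta\le0$, go to Step 4.

*Step 2.* Execute Algorithm 2.1 for each $t=2^i\beta$ with $-1\le i\le\lceil\log_2(N+1)\rceil$. Let $t^*$ be the largest depth whose run is not abandoned.

*Step 3.* Replace the rounding by the output of a run of depth $t^*/4$. If $t^*$ or this output does not exist, stop with failure. Go to Step 1 unless this step has been executed $K$ times.

*Step 4.* Set $x=\bar x$, $y=(AA^T)^{-1}A(\nabla f(x)-\mu X^{-1}e)$ and $s=\nabla f(x)-A^Ty$. If $\|Ax-b\|\le\varepsilon_p$, return $(x,y,s)$. Otherwise report that $\Phi$ contains no optimal point.

**Construction of $z'$.** Divide a run into *windows*. A window closes at each Step 2 of Algorithm 2.1. It also closes as soon as the total weight of the cuts created or relaxed in it exceeds $Q$. Cuts present when it opens are *old*, and the index $0$ on $z,H,G,v_j,\pi_j,\varphi_j,R$ refers to that moment.

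Let $W$ have as rows the $a_j^T$ of the $m'\le Q$ new cuts. Let $V$ be the diagonal matrix of their weights, and let $\pi$ and $\sigma(x)$ be the vectors of their multipliers and slacks. Put
$$J=\sum_{\rm old}\frac{a_ja_j^T}{v_j},\qquad B=\Big(\sum_{\rm old}\frac{a_ja_j^T}{\min\{v_j^0,Q\}}\Big)^{-1},\qquad T=J^{-1}-B.$$
Then
$$H=J+W^TV^{-1}W,\quad G=G_0+W^TW,\quad T\succeq0,\quad J\preceq G_0\preceq QB^{-1}.\tag{7}$$
Let $z_1$ minimize the sum of the current terms of $R$ that belong to old cuts. With $\bar\sigma_j=v_j(\kappa-\varphi_j'(0))$ for the new cuts, we have
$$z=z_1-J^{-1}W^T\pi,\qquad\sigma(z)=\bar\sigma-V\pi,\qquad S\pi=\bar\sigma-\sigma(z_1),\tag{8}$$
where $S=WJ^{-1}W^T+V$.

The expensive part of (8) is multiplication by $B$. At each request, let $\hat B$ be the average of $gg^T$ over $k$ fresh vectors $g\sim\mathcal N(0,B)$, kept in factored form. Solve the last equation of (8) with $T+\hat B$ in place of $J^{-1}$, and call the solution $\hat\pi$. Define
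$$z_2=z_1-TW^T\hat\pi,\qquad h=-BW^T\hat\pi,\qquad w=-W\hat BW^T\hat\pi,$$
$$z'=z_2+\arg\min_{x\in E}\big\{\|x-h\|_{G_0}^2+\|Wx-w\|^2\big\}.\tag{9}$$
Of these four vectors, only $z_2$ and $w$ are computed. The norm estimate makes the same replacement, with a fresh $\hat B$, in
$$\|a\|_{H^{-1}}^2=\min_\eta\big\{\|a-W^T\eta\|_{J^{-1}}^2+\eta^TV\eta\big\}.\tag{10}$$

**Construction of a probe.** Give $E\times R^{m'}$ the squared norm $\|x\|_{G_0}^2+\|x'\|^2$. Put $\Psi(x,x')=Wx+x'$ and $\tilde h=(h,0)/\nu$. Let $\Gamma$ have $k$ fresh standard Gaussian columns $(g_i,g_i')$ in this space. Its adjoint applied to $\tilde h$ has entries
$$(\Gamma^*\tilde h)_i=-\hat\pi^TW(BG_0g_i)/\nu,$$
which are available once the vectors $BG_0g_i$ have been prepared. Choose:

- $q_1$, the least-norm solution of $\Psi\Gamma q_1=w/\nu$;
- $q_0$, a unit vector in $\ker\Psi\Gamma$ that depends only on $\Psi\Gamma$;
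- $q_2$, the projection of $\Gamma^*\tilde h/k'$ onto $\mathcal V=\ker\Psi\Gamma\cap q_0^\perp$, where $k'=\dim\mathcal V=k-m'-1$.

Set $q=q_1+q_2+(1-\|q_1\|^2-\|q_2\|^2)_+^{1/2}q_0$. The probe is $z_2$ plus the $E$-component of $\nu\Gamma q$.

**Remark 2.1** *The algorithm may evaluate $f$ outside the nonnegative orthant, as Assumption 2 permits. Only its output is required to be positive and dual feasible.*

## 3. Convergence

We use the following known facts.

**(G)** A standard Gaussian vector lies within distance $t$ of any given set of measure at least $1/2$, except with probability $e^{-t^2/2}$ (Ledoux, 2001). The singular values of a standard Gaussian $r\times k$ matrix, $r\le k$, differ from $\sqrt k$ by at most $\sqrt r+t$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). We always take $t=5\sqrt\ell$.

**(M)** Products of order $n$ cost $O(n^{2.3716})$ operations (Vassilevska Williams et al., 2024). So do inverses, triangular factorizations and null space bases of full-rank matrices (Bunch and Hopcroft, 1974). A product with two dimensions $n$ and the third at most $n^{0.3}$ costs $n^{2+o(1)}$ (Le Gall, 2012).

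Call a run *admissible* if it starts from a rounding and $t\le(\bar\lambda-F^*)/2$. Let $G_*$ be the value of $G$ when $u$ was last set. We shall maintain
$$\Pr\{F(u+\tau\nu\xi_*)\le\lambda\}\ge\tfrac34,\qquad\xi_*\sim\mathcal N(0,G_*^{-1}).\tag{11}$$
Initially this follows from (4), $\tau=N^{-2}$ and Markov's inequality. An *error* in an admissible run is one of the following events.

- **(E1)** A request violates (6), or a norm estimate is wrong by more than a factor 2.
- **(E2)** Step 2 produces values that violate (11).
- **(E3)** The vector $a$ in Step 3 has $a^T(x-z)>\frac14\|a\|_{H^{-1}}$ for some $x\in C(\alpha)$.
- **(E4)** A probe in Step 3 or 4 has $|c^T(p-z)|>\frac14\|c\|_{H^{-1}}$ for a relevant vector $c$.

In Step 3 the relevant vector is $a$. In Step 4 the relevant vectors are all $a_j$ and, for $p''$, also all $(H-H_+)H_+^{-1}a_j$, where $H_+$ is the matrix after relaxation.

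**Lemma 3.1** *If no earlier error has occurred and the current request satisfies (6), each of (E2), (E3), (E4) has conditional probability at most $N^{-8}$.*

*Proof.* For fixed $c$ we have $|c^T(z'-z)|\le\frac18\|c\|_{H^{-1}}$, and $c^T\xi$ has standard deviation at most $\|c\|_{H^{-1}}$. By (6), the inequality in (E4) has probability at most $2N^{-10}$. There are at most $3\bar M\le N$ relevant pairs of a probe and a vector, and each vector is determined before its probe is drawn. This proves the claim for (E4).

Suppose the values proposed for Step 2 violate (11). By (6), each probe then passes the test in Step 1 with probability at most $5/6$. All pass with probability at most $(5/6)^{60\ell}\le N^{-10}$. This proves the claim for (E2).

For (E3), use $G\succeq G_*$ to write $\xi_*=\xi+\xi'$ with independent centered Gaussian summands. The point $u+\tau\nu\xi$ is the midpoint of the two points $u+\tau\nu(\xi\pm\xi')$. By (11) and convexity, it lies in $C(\lambda)$ with probability at least $1/2$.

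By (G) and (6), a probe therefore has the form $p=z'+\nu\xi$ with
$$\|\xi\|_G\le\sqrt n+1+5\sqrt\ell,\qquad\tilde x:=u+\tau\nu(\xi+\eta)\in C(\lambda)\ \text{ for some }\|\eta\|_G\le5\sqrt\ell,$$
except with probability $2N^{-10}$. Put $\omega=(1-\tau_+)\tau/\tau_+\in[1-2\bar\tau,1]$. The evaluated point equals
$$(1-\tau_+)\tilde x+\tau_+\tilde z,\qquad\text{where }\tilde z=z'+\nu(1-\omega)\xi-\nu\omega\eta,$$
and $\|\tilde z-z\|_H\le\frac18+11\nu\sqrt\ell\le\frac14$.

For $x\in C(\alpha)$, convexity gives $F((1-\tau_+)\tilde x+\tau_+x)\le\lambda_+$. If the evaluated point has a larger value, its separating vector satisfies
$$a^Tx<a^T\tilde z\le a^Tz+\tfrac14\|a\|_{H^{-1}}.$$
A union bound over the probes finishes the proof. ∎

The next two lemmas show that such cuts lead to termination.

**Lemma 3.2** *Until the first error of an admissible run, $\min R$ does not increase, and the following hold after Steps 0, 3 and 4:*

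(a) $|\sigma_j(z)|\le4v_j$, $\ \kappa/2\le\pi_j\le3\kappa/2$ *and* $|\varphi_j(\sigma_j(z))|=O(\kappa v_j)$;

(b) *all slacks are nonnegative on $C(\alpha)$, and $\sum_j\sigma_j(x)\le4M$ there;*

(c) $\sum_jv_j\le9\kappa M$.

*Proof.* We show inductively that $|\sigma_j(z)|\le3v_j$ whenever Step 1 begins. Initially $z=\bar x$, every $\sigma_j(z)$ equals 1, and $\min R\ge-\kappa M$. The initial slacks are nonnegative on $C(\alpha)$ by (4).

In Step 3 we have $\|a\|_{H^{-1}}\le1/(4\kappa)$. In the absence of (E3) and (E4), the new slack is nonnegative on $C(\alpha)$ and lies in $[0,1]$ at $z$. There the new term of $R$ has a value in $[-\kappa,0]$ and a gradient of $H^{-1}$-norm at most $1/4$. Hence $\min R$ decreases by an amount in $[0,2\kappa]$. The center moves by at most $1/4$ in the new $H$-norm, so afterwards $|\sigma_j(z)|\le3.25v_j$ for all $j$.

In Step 4, both probes give each slack within $\sqrt{v_j}/4$. A relaxed cut thus has
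$$1.5v_j\le|\sigma_j(p'')|\le3.5v_j,\tag{12}$$
and every other cut has $|\sigma_j(z)|\le2.25v_j$. Let $D=H-H_+$, so that $0\preceq D\preceq H_+$. The new function is $R(x)-\frac12\|x-p''\|_D^2$, with center
$$z_+=z+H_+^{-1}D(z-p'').$$
Since $\|DH_+^{-1}a_j\|_{H^{-1}}\le\|a_j\|_{H_+^{-1}}$, the absence of (E4) bounds the change in $\sigma_j$ by a quarter of the square root of the new weight. This restores $|\sigma_j(z_+)|\le3v_j$ for the new weights. The minimum decreases by at most $\|z-p''\|_D^2$, which is at most $1/32$ per relaxed cut. Summing over the run gives
$$-R(z)\le2\kappa M+\tfrac1{32}\sum_j(v_j-1).\tag{13}$$

A relaxation at $\hat\sigma$ changes $\varphi_j(0)$ by $-\hat\sigma^2/(4v_j)$ and $\varphi_j'(0)$ by $\hat\sigma/(2v_j)$. By (12),
$$\tfrac12(v_j-1)\le-\varphi_j(0)\le4v_j,\qquad|\varphi_j'(0)|\le2\log_2v_j.$$
The abandonment rule ensures $v_j\le18\kappa\bar M\le N$. Therefore $|\varphi_j'(\sigma)|\le2\log_2N+4\le\kappa/2$ for $|\sigma|\le4v_j$, and (a) follows.

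By (5), the function $\sum_j\pi_j\sigma_j$ is constant on $\mathcal X$. Convexity gives $\sigma\varphi_j'(\sigma)-\varphi_j(\sigma)\ge-\varphi_j(0)$. So for any $x$ in the nonempty set $C(\alpha)$,
$$-R(z)\ge\sum_j\pi_j\sigma_j(x)-\sum_j\varphi_j(0)\ge\frac\kappa2\sum_j\sigma_j(x)+\frac12\sum_j(v_j-1).$$
Comparison with (13) proves (b) and (c). ∎

**Lemma 3.3** *An admissible run without errors almost surely returns a rounding, of level at most $\bar\lambda-t/2$.*

*Proof.* Let $x^*$ minimize $F$. The set $C(\alpha)$ contains $\frac12(x^*+C(\bar\lambda))$, and hence a $\bar G$-ball of diameter $1/N$. By Lemma 3.2(b), its $G$-diameter is at most $8M$. Consequently
$$H\preceq G\preceq(8MN)^2\bar G.$$

Number the cuts in order of creation, and let $H^{(j)}=\sum_{i\le j}a_ia_i^T/v_i$ with the current weights. The initial cuts alone give a matrix at least $\bar G/N$. Weights only increase, so $H^{(j-1)}$ is dominated by the matrix $H$ used to scale a later cut $j$. Thus
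$$\frac{\det H^{(j)}}{\det H^{(j-1)}}\ge1+\frac1{256\kappa^2v_j}.$$
By Lemma 3.2(c), at least $M/2$ cuts have $v_j\le18\kappa$. At most $2n$ of them are initial. Taking logarithms yields
$$(M/2-2n)\,\Omega(\ell^{-3})\le n\ln(64M^2N^3)=O(n\ell).$$
Hence $M\le\bar M$ when $c_1$ is large, and then $\sum_jv_j\le9\kappa\bar M$. Separating vectors are nonzero on $E$, and $\Psi\Gamma$ is almost surely surjective. The run is therefore not abandoned. It ends after $O(\sqrt n\,\ell)$ executions of Step 2.

At the end, $G_*=G$ and $\tau=\bar\tau$. The $G$-ball of radius $\bar\tau\nu/2$ about $u$ lies in $C(\lambda)$. Otherwise a separating halfspace would bound the probability in (11) by $0.7$.

Also $\lambda-F^*\le2(\alpha-F^*)$, so $C(\lambda)\subseteq x^*+2(C(\alpha)-x^*)$ has $G$-diameter at most $16M$. Since $\bar\tau\nu/(32M)\ge1/N$, the returned triple satisfies (4). ∎

We turn to (E1). The first step is to bound the solution of (8).

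**Lemma 3.4** *At any request in an admissible run with no earlier error, $\|\pi\|_S^2=O(\ell^2Q)$.*

*Proof.* Call a cut *touched* if it was created or relaxed in the current window. The touched cuts have total weight at most $Q$, so $\pi^TV\pi=O(\kappa^2Q)$.

Equation (5), now and at the opening of the window, gives $W^T\pi=-\sum_{\rm old}(\pi_j-\pi_j^0)a_j$. Put $d_j=\sigma_j(z)-\sigma_j(z_0)$. By the Cauchy–Schwarz inequality,
$$\|W^T\pi\|_{J^{-1}}^2\le\sum_{\rm old}v_j(\pi_j-\pi_j^0)^2\le\kappa^2Q+\sum_{\rm untouched}\frac{d_j^2}{v_j}.$$

Since $\sum_{\rm old}\pi_j^0d_j=0$ and $\min R$ does not increase,
$$0\ge R(z)-R_0(z_0)+\sum_{\rm old}\pi_j^0d_j.$$
An untouched cut contributes exactly $d_j^2/(2v_j)$ to the right side. By Lemma 3.2(a), a touched cut contributes $O(\kappa v_j)$ in absolute value. Hence $\sum_{\rm untouched}d_j^2/v_j=O(\kappa Q)$. ∎

**Lemma 3.5** *In an admissible run with no earlier error, a request or norm estimate causes (E1) with conditional probability at most $N^{-8}$.*

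*Proof.* Consider the span of the rows of $W$, enlarged by $a$ in the case of a norm estimate. It has dimension at most $Q+1$ and is fixed before $\hat B$ is drawn. By (G), except with probability $N^{-8}$, all $c$ in this span satisfy
$$|c^T(\hat B-B)c|\le\gamma\,c^TBc,\qquad\gamma=O\big(\sqrt{Q\ell/k}\big)=O(Q^{-1}\ell^{-5/2}).\tag{14}$$
Assume (14). Since $T\succeq0$, the estimate obtained from (10) is correct within a factor 2.

*The point $z'$.* The matrix defining $\hat\pi$ lies between $(1-\gamma)S$ and $(1+\gamma)S$. Therefore
$$\|\hat\pi-\pi\|_S\le2\gamma\|\pi\|_S,\qquad\|W^T\hat\pi\|_B\le2\|\pi\|_S.$$
For every $\eta$, (14) gives $|\eta^T(w-Wh)|\le\gamma\|W^T\eta\|_B\|W^T\hat\pi\|_B$. By duality, $w-Wh=W\chi$ for some $\chi\in E$ with $\|\chi\|_{B^{-1}}\le\gamma\|W^T\hat\pi\|_B$. From (7) and Lemma 3.4 we get
$$\|h\|_{G_0}=O(\ell Q),\qquad\|\chi\|_{G_0}=O(\gamma\ell Q).\tag{15}$$

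Write the minimizer in (9) as $h+d$, and put $d'=W(h+d)-w$. Comparing it with $h+\chi$ shows that $\|d\|_{G_0}^2+\|d'\|^2\le\|\chi\|_{G_0}^2$. Substitution in (8) and (9) gives
$$z'-z=-J^{-1}W^T(\hat\pi-\pi)+d,\qquad W(z'-z)=V(\hat\pi-\pi)+d'.$$
Using (7) and $V\succeq I$, we conclude that
$$\|z'-z\|_H\le\|\hat\pi-\pi\|_S+\|\chi\|_{G_0}=O(\ell^{-3/2})\le\tfrac18.$$

*The law of a probe.* In $E\times R^{m'}$, let $x_w$ be the least-norm solution of $\Psi x_w=w/\nu$, and let $h_\perp$ be the projection of $\tilde h$ onto $\ker\Psi$. Since $\Psi(h+\chi,0)=w$, (15) shows that both vectors have norm $O(Q\ell^{3/2})$.

Call $x_w+h_\perp$, plus a standard Gaussian vector of $\ker\Psi$, the *ideal vector*. Its mean is the point of $\{\Psi=w/\nu\}$ nearest to $\tilde h$. An element $(x,-Wx)$ of $\ker\Psi$ has norm $\|x\|_G$. By (9), the $E$-component of the ideal vector is therefore distributed as $(z'-z_2)/\nu+\xi$. It suffices to compare $\Gamma q$ with the ideal vector.

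Split the space orthogonally into $(\ker\Psi)^\perp$, the span of $h_\perp$, and the remainder. The corresponding blocks $\Gamma_1,\Gamma_2,\Gamma_3$ of $\Gamma$ are independent. If $h_\perp=0$, omit the second block; then $q_2=0$.

The objects $q_0,q_1,\mathcal V$ depend only on $\Gamma_1$, and $\Gamma_1q=x_w$. Let $g$ be the projection of $\Gamma_2^T$ onto $\mathcal V$. Since $\Gamma_1$ vanishes on $\mathcal V$, we have $q_2=\|h_\perp\|g/k'$. By (G), except with probability $4N^{-12}$,
$$\|q_1\|+\|q_2\|=O(\ell^{-3/2}),\qquad\|h_\perp\|\,\big|\|g\|^2/k'-1\big|=O(\ell^{-1}).$$

Condition on such $\Gamma_1$ and $g$. Then $q$ is a fixed unit vector. So $\Gamma_3q$ is exactly standard Gaussian and is independent of $\Gamma_2q$. Since $q-q_2$ is orthogonal to $\mathcal V$,
$$\Gamma_2q\sim\mathcal N\big(\|h_\perp\|\|g\|^2/k',\ 1-\|q_2\|^2\big).$$
The ideal coordinate has law $\mathcal N(\|h_\perp\|,1)$. Within $5\sqrt\ell$ of the actual mean, the logarithm of the ratio of the actual density to the ideal one is at most $O(\ell^{-1/2})\le\ln1.1$. The remaining probability is at most $2N^{-12}$. This proves (6). ∎

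The cost bound below holds for every run, including runs that are inadmissible or contain errors.

**Lemma 3.6** *A run executes Step 1 at most $O(n\ell^4)$ times and can be implemented with $\tilde O(n^{2.843})$ operations besides its evaluations.*

*Proof.* Each execution of Step 1 leads to a new cut or to one of the $O(\sqrt n\,\ell)$ executions of Step 2. This gives the first claim.

*Updates between windows.* Let $Z$ have the rows $a_j^T$, padded by zeros to $\bar M$ rows. Let $\Delta=\operatorname{diag}(\min\{v_j,Q\}^{-1/2})$, padded by ones. At the opening of a window we store $H^{-1}$, $B$, $G^{-1}$ and
$$H^{-1}Z^T,\quad ZH^{-1}Z^T,\quad BZ^T\Delta,\quad G^{-1}Z^T,\quad BZ^T,\quad ZG^{-1}Z^T.\tag{16}$$
We also store $z_0$ and $Zz_0$.

The weights of a cut at the ends of the windows that touch it grow at least geometrically with ratio 2. The total touched weight over all windows is therefore $\tilde O(n)$, and there are $\tilde O(n/Q)$ windows. At each closing, process the touched cuts in batches of at most $Q$, using at least one batch. This gives $\tilde O(n/Q)$ batches in all.

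By the Woodbury formula, a batch changes each stored matrix by a matrix of rank $O(Q)$. Finding its factors and adding it takes a constant number of products with one dimension $O(Q)$. By (M), this costs $\tilde O(n^{2+o(1)})$. Computing $z_0$, $Zz_0$ and, when required,
$$z'=z_2+h+G^{-1}W^T(w-Wh)$$
costs $\tilde O(n^2)$. All updates together cost $\tilde O(n^{3+o(1)}/Q)$.

*Preparing Gaussian vectors.* Let $\eta\in R^{\bar M}$ be standard Gaussian. Then $BZ^T\Delta\eta\sim\mathcal N(0,B)$. Likewise $g=G_0^{-1}Z^T\eta\sim\mathcal N(0,G_0^{-1})$, with $BG_0g=BZ^T\eta$ and $Zg=ZG_0^{-1}Z^T\eta$. A window contains $O(Q)$ iterations. It thus needs the last four matrices in (16) applied to $\tilde O(Qk)=\tilde O(Q^4)$ Gaussian columns.

Form groups of $\lceil n/Q^4\rceil$ consecutive batches. At the start of a group, draw the $\tilde O(n)$ columns for all its windows and multiply them by the current matrices. There are $\tilde O(Q^3)$ groups, so this costs $\tilde O(Q^3n^{2.3716})$.

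Within a group, keep the accumulated changes in factored form, with rank $O(n/Q^3)$. When a window opens, correct its precomputed products using these factors. With square blocks of order $n/Q^3$, the correction costs
$$\tilde O\big(nQ^4(n/Q^3)^{0.3716}\big)\le\tilde O(n^2).$$
No decision depends on a column before it is used, so the columns are fresh in the sense required above.

*Work inside a window.* Write $T=(H_0^{-1}-B)+(J^{-1}-H_0^{-1})$. The first term is
$$\sum_{j:\,v_j^0>Q}\Big(\frac1Q-\frac1{v_j^0}\Big)(H_0^{-1}a_j)(Ba_j)^T.$$
It has $\tilde O(n/Q)$ summands, all formed from stored columns. We apply it once to each new separating vector, at cost $\tilde O(n^2/Q)$, and save the result.

The matrices $J$ and $H_0$ differ in at most $Q$ old cuts. The Woodbury formula expresses the second term through their stored columns $H_0^{-1}a_j$. The same columns give $z_1-z_0$, because the gradient at $z_0$ of the old part of $R$ is a combination of these $a_j$.

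The remaining work consists of multiplying $W$ by $O(\ell)$ matrices with $k$ columns, solving small systems, and forming linear combinations. It costs $\tilde O(nQk+kQ^2)=\tilde O(nQ^4)$ per iteration.

Finally, every probe is a known combination of $z_0$, stored columns $H_0^{-1}a_j$, and the $g_i$. Their products with $Z$ are stored, so all old slacks in Step 4 are obtained within the same bounds. The new slacks cost $O(nQ)$.

Since $nQ^4=O(n^2/Q)$, the total, including initialization, is
$$\tilde O\big(n^{3+o(1)}/Q+Q^3n^{2.3716}\big)=\tilde O(n^{2.8429+o(1)})\le\tilde O(n^{2.843}).\qquad∎$$

None of the lemmas uses the special form (3), so we first state the result for a general convex function.

**Theorem 3.1** *Let $F$ be a closed convex function, possibly taking the value $+\infty$, on a given affine space $\mathcal X\subseteq R^n$ of positive dimension. Suppose its values and separating vectors are available. Fix an integer $K\ge1$ and $\delta\in(0,1/2]$, define $N$ and $\ell$ as in Section 2, and suppose a rounding $(\bar x,\bar G,\bar\lambda)$ is given. With probability at least $1-\delta$, Steps 1–3 of Algorithm 2.2 produce a point $x$ with*
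$$F(x)-F^*\le(31/32)^K(\bar\lambda-F^*).$$
*They use $O(n\ell^5K)$ separating vectors, $O(n\ell^6K)$ values and $n^{2.843}\ell^{O(1)}K$ other operations.*

*Proof.* There are $O(\ell K)$ runs, so Lemma 3.6 gives the resource bounds. There are at most $N^2$ opportunities for an error. By Lemmas 3.1 and 3.5, the probability that a first error occurs is at most $N^{-6}\le\delta$. Assume none occurs.

Consider one pass through Steps 1–3, and put $g=\bar\lambda-F^*$. For a minimizer $x^*$, the point $\bar x-(x^*-\bar x)/N$ lies in $C(\bar\lambda)$ by (4). Convexity gives $g/(N+1)\le\beta\le g$. In particular, $\bar x$ is optimal if $\beta=0$.

Otherwise one of the depths tried lies in $(g/4,g/2]$, and Lemma 3.3 gives $t^*>g/4$. Any run that returns, admissible or not, has evaluated a point with value at most $\bar\lambda-t/2$. Hence $t^*\le2g$.

The depth $t^*/4$ therefore lies in $(g/16,g/2]$. By Lemma 3.3, its run returns a rounding whose level exceeds $F^*$ by at most $31g/32$. Induction completes the proof. ∎

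**Theorem 3.2** *Let Assumptions 1–3 hold, let $\varepsilon,\varepsilon_p\in(0,1]$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 2.2 either returns a point satisfying (2) or correctly reports that $\Phi$ contains no optimal point. It uses $O(n\ell^5\Xi)$ evaluations of $\nabla f$, $O(n\ell^6\Xi)$ evaluations of $f$, and*
$$n^{2.843}\,\ell^{O(1)}\,\Xi$$
*other operations, where $\ell=O(\ln(n\Xi/\delta))$.*

*Proof.* The resource bounds follow from Theorem 3.1, (M) and $K=O(\Xi)$. The initial level exceeds $F^*$ by at most $4U\Lambda$. So with probability at least $1-\delta$,
$$F(x)-F^*\le\mu\zeta^2/4.\tag{17}$$
This is trivial if $E=\{0\}$. Assume (17).

*The minimizer.* Consider (3) on $\mathcal X\cap\{x>0\}$, with $-\ln$ in place of $\psi$ and without the ball constraint. Since
$$f(x)-(A^Ty^0)^Tx\ge\text{const}+(s^0)^Tx,$$
this function has a minimizer $\hat x$. Put $\hat s=\mu\hat X^{-1}e$ and $\hat\theta=\theta(\hat x)$. Stationarity in the direction $\hat x-x^0$ and monotonicity of $\nabla f$ give
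$$0\ge(s^0)^T(\hat x-x^0)+P\hat\theta(\hat\theta-1)-n\mu+\hat s^Tx^0.$$
Thus $\|(\hat x,\hat s)\|_1\le U$. It follows that $\hat x_i\ge\mu/U$ and $\|\hat x-x^0\|\le2U$, so $\hat x$ also minimizes $F$. By convexity,
$$F(x)-F^*\ge\frac P2(\theta(x)-\hat\theta)^2+\mu\sum_i\big[\psi(x_i)-\psi(\hat x_i)-\psi'(\hat x_i)(x_i-\hat x_i)\big].\tag{18}$$
Each bracket is nonnegative. It is at least $\zeta^2/3$ at $x_i=(1\pm\zeta)\hat x_i$, and hence also beyond these points. By (17), $|x_i/\hat x_i-1|\le\zeta$ for all $i$. In particular $x>0$.

*Dual feasibility and the gap.* Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $\bar s=\mu X^{-1}e$. Step 4 gives $s=\bar s+\Pi(\nabla f(x)-\bar s)$, while stationarity gives $\Pi(\nabla f(\hat x)-\hat s)=0$. Hence
$$\|s-\bar s\|\le L\|x-\hat x\|+\|\bar s-\hat s\|\le(L+2)\zeta U.$$
Since $x_i\le2U$, we obtain $|x_is_i-\mu|\le\mu/2$. Therefore $s>0$ and $x^Ts\le\varepsilon$. The equation $A^Ty+s=\nabla f(x)$ holds by construction, so a returned point satisfies (2).

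*The alternative.* If $\|r^0\|\le\varepsilon_p$, then $Ax-b=r^0$ and a point is returned. Otherwise suppose that $(x^*,y^*,s^*)\in\Phi$ is optimal. Then $x^*\in\mathcal X$ and $\theta(x^*)=0$. Stationarity in the direction $\hat x-x^*$, monotonicity and $(x^*)^Ts^*=0$ yield
$$0\ge\hat\theta\,(y^*-y^0)^Tr^0+P\hat\theta^2-n\mu.$$
Moreover,
$$|(y^*-y^0)^Tr^0|=\big|(x^0-x^*)^T\big(\nabla f(x^*)-\nabla f(x^0)-s^*+s^0\big)\big|\le(1+L)n\rho^2.$$
So $P\hat\theta^2\le(1+L)n\rho^2|\hat\theta|+\varepsilon/2$.

Put $\varepsilon_1=\varepsilon_p/(2\|r^0\|)<1$, so that $P=((1+L)n\rho^2+\varepsilon)/\varepsilon_1^2$. The last inequality forces $|\hat\theta|\le\varepsilon_1$. By (17) and (18), also $|\theta(x)-\hat\theta|\le\varepsilon_1$. Consequently
$$\|Ax-b\|=|\theta(x)|\,\|r^0\|\le\varepsilon_p.$$
The algorithm thus returns a point whenever $\Phi$ contains an optimal point, and its report in the other case is correct. ∎
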